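\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\W}{\mathbb W}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\boldsymbol A}
\newcommand{\bb}{\boldsymbol b}
\newcommand{\mm}{\mathfrak m}
\newcommand{\id}{\mathrm{id}}
\newcommand{\wid}{\mathrm{wid}}
\newcommand{\head}[1]{\bigskip\begin{center}\bf #1\end{center}}
\newcommand{\st}[1]{\medskip{\bf #1}}

\begin{document}

\begin{center}
WHEN THE OETTLI--PRAGER THEOREM HOLDS: SEPARABLE BANACH LATTICES,\\
UNIVERSAL DOMAINS AND UNIVERSAL RANGES
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\head{Introduction}

When the data of a linear equation are known only up to two-sided bounds, its solutions are defined by quantifying over the admissible data, and the first task is to remove the quantifiers. For matrices this is done by explicit inequalities with absolute values. For operators between function spaces the same inequalities still make sense, but they may admit vectors that are not solutions. Whether this happens depends on the spaces.

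Let $\E$ and $\F$ be vector lattices; throughout, these are real and Archimedean. An interval in $\F$ is an order interval $\bb=[\check b-\delta,\check b+\delta]$ with $\delta\ge0$, and its width is $\wid(\bb)=2\delta$. An interval operator is an order interval $\A=[\check A-\Delta,\check A+\Delta]$ of linear operators from $\E$ to $\F$, with radius $\Delta\ge0$. We put $\A x=\{Ax\mid A\in\A\}$. We shall be concerned with the generalized interval-quantifier equation
\begin{equation}\label{eq}
\sum_{i=1}^{\kappa}(\A_i'+\A_i'')\,x=\sum_{i=1}^{\kappa}(\bb_i'+\bb_i'').
\end{equation}
A vector $x\in\E$ is called a solution of it if
$$
(\forall A'_\kappa,b'_\kappa)(\exists A''_\kappa,b''_\kappa)\ldots
(\forall A'_1,b'_1)(\exists A''_1,b''_1)\quad
\sum_{i=1}^{\kappa}(A_i'+A_i'')\,x=\sum_{i=1}^{\kappa}(b_i'+b_i''),
$$
where each variable ranges over the interval denoted by the same letter.

For matrices, the case of existential quantifiers was settled by W.~Oettli and W.~Prager (1964) \cite{OP}, and the case $\kappa=1$ by S.\,P.~Shary and J.~Rohn (see \cite{Shary}). Interval-quantifier systems were introduced by I.\,A.~Sharaya (2014) \cite{Sharaya}. Equation \eqref{eq} is due to A.\,V.~Lakeyev and I.\,A.~Sharaya (2018) \cite{LS}. For vector lattices their elimination theorem reads as follows.

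\st{Theorem 1} \cite[Theorem 3]{LS}. Suppose that all the sets $\A_i'x$, $\A_i''x$ $(x\in\E)$ are intervals. Then $x$ solves \eqref{eq} if and only if
$$
\sum_{i=1}^{\kappa}(\A_i'x-\bb_i')\subseteq\sum_{i=1}^{\kappa}(\bb_i''-\A_i''x),\qquad
\sum_{i=1}^{l}\wid(\A_i'x-\bb_i')\le\sum_{i=1}^{l}\wid(\bb_i''-\A_i''x)\quad(l<\kappa).
$$

The hypothesis is verified in \cite{LS} by means of multiplicators, that is, operators $\tau$ with $0\le\tau\le\id$. A lattice belongs to the class $\K(C)$ if, whenever $0\le a\le b$, some multiplicator sends $b$ to $a$. It belongs to $\K(D)$ if, whenever $a\wedge b=0$, some multiplicator fixes $a$ and annihilates $b$. Both classes contain all $K_\sigma$-spaces, that is, Dedekind $\sigma$-complete vector lattices \cite[Theorem 4]{LS}. The operator form of the Oettli--Prager theorem below goes back to A.\,V.~Lakeyev and S.\,I.~Noskov (1993) \cite{LN1,LN2}.

\st{Theorem 2} \cite[Theorems 5 and 7]{LS}. Let $\E\in\K(D)$ and $\F\in\K(C)$. Then
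\begin{equation}\label{op}
\A x=[\check Ax-\Delta|x|,\ \check Ax+\Delta|x|]
\end{equation}
for all $\A$ and $x$. With $r_i(x)=(\Delta_i''-\Delta_i')|x|+\delta_i''-\delta_i'$, the solutions of \eqref{eq} are described by
\begin{equation}\label{ineq}
\Big|\sum_{i=1}^{\kappa}\big((\check A_i'+\check A_i'')x-\check b_i'-\check b_i''\big)\Big|
\le\sum_{i=1}^{\kappa}r_i(x),\qquad
0\le\sum_{i=1}^{l}r_i(x)\quad(l<\kappa).
\end{equation}

These conditions on $\E$ and $\F$ are only sufficient. Our aim is to find out what the description \eqref{ineq} really requires of the two spaces. We show that it is valid for all equations \eqref{eq} exactly when \eqref{op} is valid for all $\A$ and $x$, and we prove the following.

\begin{itemize}
\item[--] For Banach lattices of which at least one is separable, \eqref{op} holds if and only if $\E$ has a Grothendieck-type property {\em or} $\F$ has the countable interpolation property (Theorem 4). In this case either one of the two hypotheses of Theorem 2 suffices. If both spaces are separable, the criterion is that one of them has order continuous norm.
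\item[--] A Banach lattice $\E$ satisfies \eqref{op} with every Banach lattice $\F$ if and only if its norm is order continuous (Theorem 5).
\item[--] A vector lattice $\F$ satisfies \eqref{op} with every vector lattice $\E$ if and only if it is a $K_\sigma$-space (Theorem 6).
\item[--] The validity of \eqref{op} for $\F=\ell_\infty/c_0$ and all Banach lattices $\E$ of density at most continuum is independent of ZFC (Theorem 7).
\end{itemize}
In the first three results the same condition is already necessary for the sets $\A x$ always to be intervals, which is the hypothesis of Theorem 1.

Formula \eqref{op} is a Hahn--Banach theorem for the special majorants $f\mapsto\Delta|f|$, and some of the sufficient conditions are known in that language. The equality $\Delta|x|=\max\{Sx\mid-\Delta\le S\le\Delta\}$ for a $K_\sigma$-space $\F$ is in \cite[Theorem 1.23]{AB}. Y.\,A.~Abramovich and A.\,W.~Wickstead (1993) \cite{AW} proved a Hahn--Banach theorem for a separable domain and a range with countable interpolation. Interval operators with a Dedekind complete range were studied by S.\,S.~Kutateladze (2010) \cite{Kut}. The main contribution of the present work is necessity. The classical converse of the Hahn--Banach theorem (W.\,E.~Bonnice, R.\,J.~Silverman (1967) \cite{BS}, T.-O.~To (1971) \cite{To}) uses arbitrary sublinear majorants and yields Dedekind completeness, so it does not apply here.

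\head{1. Oettli--Prager pairs and the quantifier-free description}

\st{Definition 1.} We call $(\E,\F)$ an {\em interval pair} if $\A x$ is an interval for every interval operator $\A$ and every $x\in\E$. A positive operator $\Delta$ is {\em exact} if $[-\Delta,\Delta]x=[-\Delta|x|,\Delta|x|]$ for all $x$. We call $(\E,\F)$ an {\em Oettli--Prager pair} if every positive operator from $\E$ to $\F$ is exact, that is, if \eqref{op} always holds.

\medskip
The inclusion $\subseteq$ in \eqref{op} is always true, since $-\Delta\le S\le\Delta$ implies $|Sx|\le\Delta|x|$. Every Oettli--Prager pair is an interval pair.

\st{Proposition 1.} If all the radii $\Delta_i'$, $\Delta_i''$ are exact, then \eqref{ineq} describes the solutions of \eqref{eq}. This description is valid for all equations \eqref{eq} if and only if $(\E,\F)$ is an Oettli--Prager pair.

\st{Proof.} For exact radii Theorem 1 applies, and the intervals in it are given by \eqref{op}. In a vector lattice, midpoints and radii add when intervals are added. Moreover, $[c-r,c+r]\subseteq[c'-r',c'+r']$ means $|c-c'|\le r'-r$. This gives \eqref{ineq}, as in \cite{LS}.

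Conversely, take $\kappa=1$, $\A_1'=\{0\}$, $\bb_1'=\{0\}$, $\A_1''=[-\Delta,\Delta]$ and $\bb_1''=\{b\}$. Then $x$ is a solution exactly when $b\in[-\Delta,\Delta]x$, whereas \eqref{ineq} reads $|b|\le\Delta|x|$. The proposition is proved.

\st{Definition 2.}

1. A vector lattice belongs to $\K(I)$ (countable interpolation) if, for any increasing sequence $a_n$ and decreasing sequence $b_n$ with $a_n\le b_n$, there is $z$ with $a_n\le z\le b_n$ for all $n$. Taking finite suprema and infima, one can then interpolate between any nonempty countable sets $P\le Q$.

2. A Banach lattice belongs to $\K(G)$ if $\mu_n(u_n)\to0$ for every weak$^*$ convergent sequence of positive functionals $\mu_n$ and every order bounded disjoint sequence $u_n\ge0$.

\medskip
By Grothendieck's criterion of weak compactness, $C(X)\in\K(G)$ if and only if every weak$^*$ convergent sequence of positive measures on the compact space $X$ converges weakly. For zero-dimensional $X$ this is the positive Grothendieck property in the sense of P.~Koszmider and S.~Shelah \cite{KS}.

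We use the following standard facts; see \cite{AB,MN}.

(F1) For $v>0$, the principal ideal $\F_v$ can be identified with a uniformly dense sublattice of some $C(Y)$, with $Y$ compact Hausdorff and $v=1$. The lattice $\F$ is uniformly complete if and only if $\F_v=C(Y)$ for all $v$. Banach lattices are uniformly complete.

(F2) A vector lattice is a $K_\sigma$-space, or belongs to $\K(I)$, if and only if the same is true of all its principal ideals. The space $C(Y)$ is a $K_\sigma$-space if and only if the closure of $\{h>0\}$ is open for every $h\in C(Y)$. It belongs to $\K(I)$ if and only if $Y$ is an $F$-space, that is, $\{h>0\}$ and $\{h<0\}$ always have disjoint closures \cite{Seever}.

(F3) A positive operator $T$ between Banach lattices is {\em order weakly compact} if $\|Tu_n\|\to0$ for every order bounded disjoint sequence $u_n\ge0$. Equivalently, $T$ maps increasing order bounded sequences to norm convergent ones \cite{Dodds}. A Banach lattice has order continuous norm if and only if its identity is order weakly compact. In that case it is Dedekind complete, and all positive operators from it or into it are order weakly compact.

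\medskip
For a positive operator or functional $T$ on $\E$ and for $e\in\E_+$ put
$$
T^{e}f=\sup_{k\in\N}T(f\wedge ke)\qquad(f\in\E_+),
$$
provided that all these suprema exist. The inequalities $(f+g)\wedge ke\le f\wedge ke+g\wedge ke\le(f+g)\wedge2ke$ show that $T^e$ is additive, so it extends to a linear operator in $[0,T]$. It agrees with $T$ on $\E_e$ and vanishes on the elements disjoint from $e$. Since also $f\wedge kx^++f\wedge kx^-\le f$, we have
\begin{equation}\label{comp}
T^{x^+}+T^{x^-}\le T,\qquad T^{x^+}x=Tx^+,\qquad T^{x^-}x=-Tx^-.
\end{equation}

All our necessity proofs start from the next lemma. For an operator $T$ with values in $C(Y)$ we write $T_yf=(Tf)(y)$.

\st{Lemma 1.} (a) If $0\le\sigma\le\varphi$ are linear functionals on $\E$ and $\sigma(x)\ge\varphi(x^+)$, then $\varphi^{x^+}\le\sigma\le\varphi-\varphi^{x^-}$.

(b) Let $(\E,\F)$ be an interval pair, let $T:\E\to\F_v\subseteq C(Y)$ be positive, and let $x\in\E$. Then there is $S:\E\to\F_v$, $0\le S\le T$, such that
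$$
(T_y)^{x^+}\le S_y\le T_y-(T_y)^{x^-}
$$
at every point $y\in Y$ for which
\begin{equation}\label{loc}
\sup\{R_yx\mid R\in[0,T]\}=T_yx^+.
\end{equation}

\st{Proof.} (a) The hypothesis says that $(\varphi-\sigma)(x^+)+\sigma(x^-)\le0$, so both terms vanish. Hence for $f\ge0$ we have $\sigma(f)\ge\sigma(f\wedge kx^+)=\varphi(f\wedge kx^+)$, and similarly $(\varphi-\sigma)(f)\ge\varphi(f\wedge kx^-)$.

(b) All operators in $[0,T]$ take values in $\F_v$. The set $[0,T]x$ is an interval, so it has a greatest element $Sx$. Condition \eqref{loc} gives $S_yx\ge T_yx^+$, and (a) applies. The lemma is proved.

\head{2. Sufficient conditions for a radius to be exact}

Cases (a) and (c) of the next theorem are routine variants of the results of \cite{AB} and \cite{AW} quoted in the introduction. The passage from separable spaces to density $\aleph_1$ is the device of J.~Lindenstrauss \cite{Lin}. We include the proofs for completeness.

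\st{Theorem 3.} A positive operator $\Delta:\E\to\F$ is exact in each of the following cases:

(a) $\F$ is a $K_\sigma$-space;

(b) $\E,\F$ are Banach lattices and $\Delta$ is order weakly compact;

(c) $\E,\F$ are Banach lattices, $\E$ has density at most $\aleph_1$, and $\F\in\K(I)$.

\st{Proof.} Let $r=\Delta|x|$ and $|b|\le r$. We need $S\in[-\Delta,\Delta]$ with $Sx=b$, and may assume $r\ne0$.

(a) The operators $\Delta^{x^\pm}$ exist. Since $\F\in\K(C)$, there is a multiplicator $\tau$ with $\tau(2r)=b+r$. The operator $\sigma=2\tau-\id$ satisfies $\sigma r=b$ and $|\sigma g|\le|g|$ for all $g$. By \eqref{comp}, $S=\sigma(\Delta^{x^+}-\Delta^{x^-})$ is as required.

(b) By (F3) the sequences $\Delta(f\wedge kx^\pm)\in\F_r$ converge in norm. So the operators $\Delta^{x^\pm}$ exist and take values in the norm closure of $\F_r$. On $\F_r=C(Y)$ let $\sigma$ be multiplication by the function $b$. Then $\sigma r=b$ and $|\sigma g|\le|g|$. Therefore $\sigma$ is continuous for the norm of $\F$ and extends to the closure with the same inequality. Define $S$ as in (a).

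(c) The map $p(f)=\Delta|f|$ is sublinear and continuous. Let $(f_\xi)_{\xi<\omega_1}$ be dense in $\E$, and let $M_\xi$ be the span of $x$ and the $f_\zeta$, $\zeta<\xi$. On $M_0$ put $S(tx)=tb$, so that $S\le p$.

Suppose that $S\le p$ has been defined on $M_\xi$ and that $f=f_\xi\notin M_\xi$. Then $S$ is continuous, because $|Sg|\le p(g)$, and
$$
Sg-p(g-f)\le p(g'+f)-Sg'\qquad(g,g'\in M_\xi).
$$
Choose $z$ between the two sides for all $g,g'$ in a countable dense subset of $M_\xi$. By continuity it lies between them for all $g,g'\in M_\xi$. Setting $Sf=z$ therefore extends $S\le p$ to $M_{\xi+1}$. At limit stages take unions, and finally extend by continuity to $\E$. The inequality $S\le p$ means $-\Delta\le S\le\Delta$. The theorem is proved.

\head{3. Pairs of Banach lattices one of which is separable}

We first show that a failure of property $G$ can be made large. The splitting of measures in the proof is used in a similar way in \cite[Proposition 2.4]{KS}. Here we must also remove the weakly convergent part while preserving positivity and convergence on the whole of $\E$.

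\st{Lemma 2.} If a Banach lattice $\E$ is not in $\K(G)$, then there exist $u\ge0$, disjoint elements $z_n\in[0,u]$, and a weak$^*$ convergent sequence of positive functionals $\nu_n$ with
$$
\nu_n(u)=1,\qquad\nu_n(z_n)\ge2/3.
$$

\st{Proof.} There are positive functionals $\mu_n\to\mu$ (weak$^*$) and disjoint $u_n\in[0,u]$ with $\mu_n(u_n)\ge\varepsilon>0$. Identify $\E_u$ with $C(X)$. We use the letters $\mu_n,\mu$ also for the Radon measures representing the restrictions to $\E_u$.

The measures $\mu_n$ form a bounded sequence in a single space $L_1$. The subsequence splitting lemma \cite[Section 5.2]{AK} gives, after passing to a subsequence, disjoint Borel sets $B_n$ such that the restrictions $\rho_n$ of $\mu_n$ to $X\setminus B_n$ are uniformly integrable. We may further assume that $\rho_n\to\rho$ weakly in $L_1$ and that $\mu_n(B_n)\to a$. The sets $\{u_n>0\}$ are disjoint, so $\rho_n(u_n)\to0$ and $a\ge\varepsilon$. Put $\gamma=a/15$, and assume $|\mu_n(B_n)-a|<\gamma$ for all $n$.

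We choose indices $n_1<n_2<\ldots$ and functions $g_j\in C(X)$, $0\le g_j\le1$, with disjoint closed supports $Z_j$, such that
\begin{equation}\label{hump}
\mu(Z_j)<2^{-j}\gamma,\qquad\mu_{n_j}(g_j)>a-2\gamma.
\end{equation}
At step $j$ the set $Z=\bigcup_{i<j}Z_i$ is closed, so $\limsup_n\mu_n(Z)\le\mu(Z)<\gamma$. Also $\mu(B_n)\to0$. Hence for a large $n=n_j$ there is a compact set $K\subseteq B_n\setminus Z$ with $\mu_n(K)>a-2\gamma$ and $\mu(K)<2^{-j}\gamma$. Take an open set $O\supseteq K$ disjoint from $Z$ with $\mu(O)<2^{-j}\gamma$, and let $g_j$ equal $1$ on $K$ and have support in $O$. This gives \eqref{hump}. Renumber so that $n_j=j$.

By Mazur's theorem there are successive finite sets $J_1<J_2<\ldots$ and convex combinations $\tilde\rho_k=\sum_{j\in J_k}t_j\rho_j$ with $\|\tilde\rho_k-\rho\|<2^{-k}\gamma$. Put
$$
\tilde\mu_k=\sum_{j\in J_k}t_j\mu_j\in\E^*,\qquad z_k=\sum_{j\in J_k}g_j,\qquad
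\eta=\inf_k\tilde\mu_k\in\E^*_+ .
$$
Then $\tilde\mu_k\to\mu$ weak$^*$, and so $\eta\le\mu$. If $f_1,\ldots,f_N\ge0$ have sum $u$, then
$$
\sum_{k\le N}\tilde\mu_k(f_k)\ge\sum_{k\le N}\tilde\rho_k(f_k)\ge\rho(u)-\gamma .
$$
By the Riesz--Kantorovich formula, $\eta(u)=\lim_N(\tilde\mu_1\wedge\ldots\wedge\tilde\mu_N)(u)\ge\rho(u)-\gamma$. On the other hand, $\tilde\mu_k(u)\le a+\rho(u)+2\gamma$. From \eqref{hump} we get $\tilde\mu_k(z_k)>a-2\gamma$ and $\eta(z_k)\le\mu(z_k)<\gamma$. Consequently
$$
\tfrac45a=a-3\gamma\le(\tilde\mu_k-\eta)(z_k)\le(\tilde\mu_k-\eta)(u)\le a+3\gamma=\tfrac65a .
$$
The numbers $(\tilde\mu_k-\eta)(u)$ converge to a positive limit. Dividing $\tilde\mu_k-\eta$ by them, we obtain $\nu_k$. The lemma is proved.

\st{Lemma 3.} If Banach lattices $\E,\F$ form an interval pair, then $\E\in\K(G)$ or $\F\in\K(I)$.

\st{Proof.} Let $\E\notin\K(G)$. Take $u,z_n,\nu_n$ from Lemma 2 and put $x=\sum_{n\ge1}(-2)^{-n}z_n$. Define positive functionals $\varphi_t$, $t\in[-1,1]$, by
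$$
\varphi_{1/n}=\nu_{2n},\qquad\varphi_{-1/n}=\nu_{2n-1},\qquad\varphi_0=\lim\nu_n,
$$
and by affine interpolation between consecutive nodes. The path $t\mapsto\varphi_t$ is weak$^*$ continuous, and $\varphi_t(u)=1$. The operation $\varphi\mapsto\varphi^e$ preserves convex combinations. Hence $t\mapsto(\varphi_t)^{x^+}$ is weak$^*$ continuous for $t\ne0$, and
$$
(\varphi_t)^{x^+}(u)\ge2/3\quad(t>0),\qquad(\varphi_t)^{x^-}(u)\ge2/3\quad(t<0).
$$

Let $\F_v=C(Y)$ and $h\in C(Y)$, $|h|\le1$. Define $T:\E\to C(Y)$ by $T_y=\varphi_{h(y)}$. If $h(y_0)\ne0$, the formula
$$
R_y=\min\{1,|h(y)/h(y_0)|\}\,(\varphi_{h(y)})^{x^+}
$$
defines an operator $R\in[0,T]$ with values in $C(Y)$, and $R_{y_0}x=T_{y_0}x^+$. So \eqref{loc} holds wherever $h\ne0$. For the operator $S$ of Lemma 1, the continuous function $Su$ is at least $2/3$ on $\{h>0\}$ and at most $1/3$ on $\{h<0\}$. Thus $Y$ is an $F$-space. As $v$ was arbitrary, (F2) gives $\F\in\K(I)$. The lemma is proved.

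\st{Lemma 4.} For Banach lattices the following statements hold.

(a) $\K(C)\subseteq\K(I)\subseteq\K(G)$ and $\K(D)\subseteq\K(G)$.

(b) If $\E\in\K(G)$ and $\F$ is separable, then every positive $T:\E\to\F$ is order weakly compact.

(c) For a separable Banach lattice, each of the properties $C,D,I,G$ is equivalent to order continuity of the norm.

\st{Proof.} (a) Let $\F\in\K(C)$ and $h\in\F_v=C(Y)$. Take a multiplicator with $\tau|h|=h^+$. The functional $\tau_y$ on $C(Y)$ lies between $0$ and evaluation at $y$, so $\tau$ acts on $C(Y)$ as multiplication by $\tau v$. This function equals $1$ on $\{h>0\}$ and $0$ on $\{h<0\}$. Hence $\F\in\K(I)$.

Now let $\E\notin\K(G)$, with $u,z_n,\nu_n,x$ as in the proof of Lemma 3. No element $s$ satisfies $z_{2n}\le s\le u-z_{2n-1}$ for all $n$, since then $\nu_{2n}(s)\ge2/3$ and $\nu_{2n-1}(s)\le1/3$. But property $I$ would give such an $s$ directly. Property $D$ would give $s=\tau u$, where $\tau x^+=x^+$ and $\tau x^-=0$.

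(b) Otherwise there are order bounded disjoint $u_n\ge0$ and positive $\psi_n\in\F^*$ of norm one with $\psi_n(Tu_n)\ge\varepsilon>0$. A subsequence of $\psi_n$ converges weak$^*$, and along it the functionals $\psi_nT$ contradict property $G$.

(c) Order continuity implies Dedekind completeness, and hence all four properties. Each of them implies $G$ by (a), and $G$ implies order continuity by (b) with $T=\id$. The lemma is proved.

\st{Theorem 4.} Let $\E,\F$ be Banach lattices, at least one of them separable. The following conditions are equivalent:

1) $(\E,\F)$ is an interval pair;

2) $(\E,\F)$ is an Oettli--Prager pair;

3) inequalities \eqref{ineq} describe the solutions of every equation \eqref{eq};

4) $\E\in\K(G)$ or $\F\in\K(I)$.

\st{Proof.} By Proposition 1 and Lemma 3, only $4)\Rightarrow2)$ remains. If the separable space is the one having the property named in 4), then its norm is order continuous by Lemma 4(c), and Theorem 3(b) applies to every $\Delta$. If $\E$ is separable and $\F\in\K(I)$, use Theorem 3(c). If $\F$ is separable and $\E\in\K(G)$, use Lemma 4(b) and Theorem 3(b). The theorem is proved.

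\medskip
Together with Lemma 4 this gives the following.

\st{Corollary 1.} If one of the Banach lattices $\E,\F$ is separable, then each of the assumptions $\E\in\K(D)$ and $\F\in\K(C)$ by itself implies the conclusions of Theorem 2.

\st{Corollary 2.} Two separable Banach lattices form an Oettli--Prager pair if and only if at least one of them has order continuous norm.

\st{Corollary 3.} Let $X,Y$ be infinite compact Hausdorff spaces. If $X$ is metrizable, then $(C(X),C(Y))$ is an Oettli--Prager pair exactly when $Y$ is an $F$-space. If $Y$ is metrizable, it is one exactly when every weak$^*$ convergent sequence of positive measures on $X$ converges weakly.

\st{Remark 1.} Both assumptions of Theorem 2 can fail for an Oettli--Prager pair. Consider the Banach lattice
$$
\W=\{(a,b)\in\ell_\infty\times\ell_\infty\mid a-b\in c_0\},
$$
which corresponds to the Boolean algebra in \cite[Proposition 2.5]{KS}. It is not in $\K(D)$: a multiplicator fixing $((1/n),0)$ and annihilating $(0,(1/n))$ would send $(1,1)$ to $(1,0)\notin\W$. It is in $\K(G)$, because its diagonal $\ell_\infty$ is, and $(a,b)\le(a,a)+(b,b)$ for $a,b\ge0$. So $(\W,C[0,1])$ is an Oettli--Prager pair, although $C[0,1]\notin\K(C)$.

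\st{Remark 2.} The pair $(C[0,1],C[0,1])$ is not an interval pair. Nevertheless, Theorem 3(b) and Proposition 1 show that \eqref{ineq} remains valid in it when the radii $\Delta_i',\Delta_i''$ are weakly compact. This covers radii that are integral operators with continuous kernels.

\head{4. Universal domains and universal ranges}

We now fix one of the two spaces and let the other be arbitrary. For the domain a single test space is enough.

\st{Theorem 5.} For a Banach lattice $\E$ the following conditions are equivalent:

1) $(\E,\F)$ is an Oettli--Prager pair for every Banach lattice $\F$;

2) $(\E,\W)$ is an interval pair;

3) the norm of $\E$ is order continuous.

\st{Proof.} Theorem 3(b) gives $3)\Rightarrow1)$, and $1)\Rightarrow2)$ is clear. Assume that 2) holds and 3) fails. There are disjoint $u_n\in[0,u]$ and positive functionals $\psi_n$ of norm one with $\psi_n(u_n)\ge\varepsilon>0$. Put $\varphi_n=(\psi_n)^{u_n}$ and $x=\sum2^{-n}u_n$. Then
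$$
(\varphi_n)^x=\varphi_n,\qquad\varphi_n(u)\ge\varepsilon,\qquad\varphi_n(x)=2^{-n}\psi_n(u_n)\to0 .
$$
Define $T:\E\to\W$ by $Tf=((\varphi_n(f)),(\varphi_n(f)))$. The interval $[0,T]x$ contains $0$ and $Tx$, so it contains the element $((\varphi_n(x)),0)$ of $\W$. Write this element as $Sx$, where $Sf=((\sigma_n(f)),(\sigma_n'(f)))$ and $0\le\sigma_n,\sigma_n'\le\varphi_n$. Lemma 1(a), applied to $\sigma_n$ and to $\varphi_n-\sigma_n'$, gives $\sigma_n=\varphi_n$ and $\sigma_n'=0$. Then $Su=((\varphi_n(u)),0)\notin\W$, a contradiction. The theorem is proved.

\medskip
For the range we need two lemmas. The first reduces the problem to spaces $C(Y)$.

\st{Lemma 5.} Let $\E$ be the lattice of continuous piecewise affine functions on $[-1,1]$ with finitely many pieces. If $(\E,\F)$ is an interval pair, then $\F$ is uniformly complete.

\st{Proof.} Let $\F_v\subseteq C(Y)$ and $g\in C(Y)$. Write $g=\sum_ng_n$ with $g_n\in\F_v$ and $\|g_n\|_\infty=O(8^{-n})$. Take a smooth compactly supported function $\chi$ on $\R$ with $\chi(0)=1$, and put
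$$
\Phi(t)=Mt^2v+t\sum_n\chi(2^nt)g_n .
$$
This is a twice continuously differentiable map from $[-1,1]$ to $C(Y)$, and $\Phi''\ge0$ if $M$ is large. We have $\Phi(t)\in\F_v$ for all $t$, $\Phi'(t)\in\F_v$ for $t\ne0$, and $\Phi'(0)=g$. For $a\in[-1,1]\setminus\{0\}$ put
$$
R^{(a)}f=\int_a^1f\Phi''\,dt=f(1)\Phi'(1)-f(a)\Phi'(a)-\int_a^1f'\Phi'\,dt .
$$
The last integral is a finite linear combination of values of $\Phi$. Hence $R^{(a)}$ maps $\E$ into $\F_v$.

Let $T=R^{(-1)}$ and $x(t)=t$. The operators $R^{(a)}$ with $a\downarrow0$ show that \eqref{loc} holds at every point. On the constant function $1$, both bounds in Lemma 1(b) equal $\int_0^1\Phi''(t)(y)\,dt$. So $S1=\Phi'(1)-g$, and $g\in\F_v$. The lemma is proved.

\medskip
The second lemma is the main construction. By Theorem 3(c), domains of density at most $\aleph_1$ cannot distinguish countable interpolation from $\sigma$-completeness, so the domain has to be large. It will contain many elements $e_\lambda$ of two kinds. On a given open set, the operator $S$ of Lemma 1 is forced to keep those of the first kind and to annihilate those of the second. Off that set, the two kinds overlap too much for this to be possible.

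\st{Lemma 6.} Let $\F$ have a principal ideal $\F_v=C(Y)$. Let $h\in C(Y)$, $0\le h\le1$, and put
$$
U=\{h>0\},\qquad P=\{w\in C(Y)\mid0\le w\le1,\ w=0\text{ on }U\}.
$$
Suppose that an infinite cardinal $\mm$ and a limit ordinal $\theta$ satisfy the following conditions:

1) $P$ has a cofinal subset $Q$ of cardinality at most $\mm$;

2) $P$ contains an increasing family $(w_\xi)_{\xi<\theta}$ that has no upper bound in $P$;

3) there is a set $\Lambda$ of $2^{\mm}$ functions with domain $\theta$ whose restrictions $\lambda|_\xi$ $(\lambda\in\Lambda,\ \xi<\theta)$ number at most $\mm$.

Then there is a Banach lattice $\E$ of density at most $2^{\mm}$ such that $(\E,\F)$ is not an interval pair.

\st{Proof.} {\em Step 1: the two kinds of indices.} For distinct $\lambda,\lambda'\in\Lambda$ let $d(\lambda,\lambda')$ be the least ordinal at which they differ. Thus $\lambda|_\xi=\lambda'|_\xi$ exactly when $\xi\le d(\lambda,\lambda')$. The closure of a set $M\subseteq\Lambda$ will mean the set of all $\lambda'\in\Lambda$ such that for each $\xi<\theta$ some $\lambda\in M$ has $\lambda|_\xi=\lambda'|_\xi$.

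A closure is determined by a set of restrictions, so there are at most $2^{\mm}$ closures. Hence at most $(2^{\mm})^{\mm}=2^{\mm}$ sets are unions of $\mm$ or fewer closures. Since $\Lambda$ has more than $2^{\mm}$ subsets, we can fix $\Lambda^+\subseteq\Lambda$ that is not such a union. Put $\Lambda^-=\Lambda\setminus\Lambda^+$.

\smallskip
{\em Step 2: the lattice.} Let $\E_0$ consist of the real functions $f(B,t)$, where $B\subseteq\Lambda$ and $t\in[-1,1]$, with these properties:
\begin{itemize}
\item[--] $f(B,t)=f(B\cap\Gamma,t)$ for some finite set $\Gamma\subseteq\Lambda$ depending on $f$;
\item[--] $f(B,\cdot)$ is continuous for each $B$, and $f(\emptyset,t)=o(t)$ as $t\to0$.
\end{itemize}
Under the pointwise operations this is a vector lattice of bounded functions, of cardinality $2^{\mm}$. It contains the function $x(B,t)=t|t|$. It also contains the functions $e_\lambda$, equal to $1$ when $\lambda\in B$ and to $0$ otherwise.

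For $0<p\le1$, with $\Gamma^+=\Gamma\cap\Lambda^+$, put
$$
\alpha_p(f)=\frac1p\sum_{B\subseteq\Gamma^+}p^{|B|}(1-p)^{|\Gamma^+\setminus B|}f(B,p).
$$
The sum is the mean of $f(B,p)$ when each point of $\Lambda^+$ is put into $B$ independently with probability $p$. So it does not depend on the choice of $\Gamma$, and $\alpha_p$ is a positive linear functional. Define $\beta_p$ in the same way, using $\Lambda^-$ and $f(B,-p)$. As $p\to0$, only the one-point sets $B$ contribute. Therefore $\alpha_p(f)$ and $\beta_p(f)$ become continuous on $[0,1]$ if we put
$$
\alpha_0(f)=\sum_{\lambda\in\Lambda^+}f(\{\lambda\},0),\qquad
\beta_0(f)=\sum_{\lambda\in\Lambda^-}f(\{\lambda\},0).
$$

For $\xi\le\theta$ let $\Pi_\xi$ be the partition of $\Lambda$ according to the value of $\lambda|_\xi$, and put
$$
\pi_\xi(f)=\sum_{B\in\Pi_\xi}f(B,0).
$$
In the last three sums only sets meeting $\Gamma$ contribute, because $f(\emptyset,0)=0$. The functionals $\pi_\xi$ are positive, and $\pi_\theta=\alpha_0+\beta_0$.

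\smallskip
{\em Step 3: the operator.} Define
\begin{equation}\label{T}
(Tf)(y)=\alpha_{h(y)}(f)+\beta_{h(y)}(f)+\sum_{\xi<\theta}\big(\pi_\xi(f)-\pi_{\xi+1}(f)\big)w_\xi(y).
\end{equation}
Let $\xi_1<\ldots<\xi_k$ be the values of $d$ on pairs of distinct points of $\Gamma$, and put $\xi_{k+1}=\theta$. The number $\pi_\xi(f)$ depends only on the partition that $\Pi_\xi$ induces on $\Gamma$. So it is constant for $\xi\le\xi_1$ and on each range $\xi_j<\xi\le\xi_{j+1}$. Thus only the terms $\xi=\xi_1,\ldots,\xi_k$ occur in \eqref{T}, and $T$ is a linear operator from $\E_0$ to $C(Y)$.

This operator is positive. For $y\in U$ the sum in \eqref{T} vanishes. For $y\notin U$ put $c_0=0$, $c_j=w_{\xi_j}(y)$ for $1\le j\le k$, and $c_{k+1}=1$. These numbers are nondecreasing, and summation by parts gives
$$
(Tf)(y)=\sum_{j=1}^{k+1}(c_j-c_{j-1})\,\pi_{\xi_j}(f)\ge0\qquad(f\ge0).
$$

We have $\alpha_p(e_\lambda)+\beta_p(e_\lambda)=\pi_\xi(e_\lambda)=1$ for all $p$ and $\xi$. Let $\lambda\in\Lambda^+$ and $\lambda'\in\Lambda^-$. On $e_\lambda\wedge e_{\lambda'}$ the functionals $\alpha_p,\beta_p$ vanish, while $\pi_\xi$ equals $1$ for $\xi\le d(\lambda,\lambda')$ and $0$ afterwards. Hence
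\begin{equation}\label{overlap}
Te_\lambda=Te_{\lambda'}=1,\qquad T(e_\lambda\wedge e_{\lambda'})=w_{d(\lambda,\lambda')}.
\end{equation}

Let $\E$ be the completion of $\E_0$ in the lattice norm $\sup|f|+\big\|T|f|\big\|_\infty$. The operator $T$, and every $R:\E_0\to C(Y)$ with $0\le R\le T$, extends to $\E$ by continuity, and these inequalities are preserved.

\smallskip
{\em Step 4: the contradiction.} Suppose that $(\E,\F)$ is an interval pair. For $y_0\in U$ the formula $R_y=\min\{1,h(y)/h(y_0)\}\,\alpha_{h(y)}$ defines an operator in $[0,T]$ with $R_{y_0}x=h(y_0)=T_{y_0}x^+$. So \eqref{loc} holds on $U$. Let $S$ be given by Lemma 1(b).

If $p>0$ and $n\ge p^{-2}$, then
$$
\alpha_p(e_\lambda\wedge nx^+)=1\quad(\lambda\in\Lambda^+),\qquad
\beta_p(e_{\lambda'}\wedge nx^-)=1\quad(\lambda'\in\Lambda^-).
$$
The bounds of Lemma 1(b) therefore give $Se_\lambda=1$ and $Se_{\lambda'}=0$ on $U$. Thus $1-Se_\lambda\in P$ and $Se_{\lambda'}\in P$. By \eqref{overlap},
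\begin{equation}\label{key}
w_{d(\lambda,\lambda')}=(T-S)(e_\lambda\wedge e_{\lambda'})+S(e_\lambda\wedge e_{\lambda'})
\le(1-Se_\lambda)+Se_{\lambda'}.
\end{equation}

The sets $M_q=\{\lambda\in\Lambda^+\mid1-Se_\lambda\le q\}$, $q\in Q$, cover $\Lambda^+$. By the choice of $\Lambda^+$, the closure of some $M_q$ contains a point $\lambda'\in\Lambda^-$. For each $\xi<\theta$ there is then $\lambda\in M_q$ with $d(\lambda,\lambda')\ge\xi$, and \eqref{key} yields $w_\xi\le q+Se_{\lambda'}$. So $(q+Se_{\lambda'})\wedge1$ is an upper bound of all the $w_\xi$ in $P$, contrary to 2). The lemma is proved.

\st{Theorem 6.} For a vector lattice $\F$ the following conditions are equivalent:

1) $(\E,\F)$ is an Oettli--Prager pair for every vector lattice $\E$;

2) $(\E,\F)$ is an interval pair for every vector lattice $\E$;

3) $\F$ is a $K_\sigma$-space.

If $\F$ is uniformly complete, in particular if it is a Banach lattice, it is enough in 1) and 2) to consider Banach lattices $\E$.

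\st{Proof.} Theorem 3(a) gives $3)\Rightarrow1)$, and $1)\Rightarrow2)$ is clear. In view of Lemma 5, it remains to verify the conditions of Lemma 6 for a uniformly complete $\F$ that is not a $K_\sigma$-space.

By (F2) there are $\F_v=C(Y)$ and $h\in C(Y)$, $0\le h\le1$, such that the closure $\overline U$ of $U=\{h>0\}$ is not open. Then $P$ has no maximal element. Indeed, for $w\in P$ the open set $\{w<1\}$ contains $\overline U$, and so it contains a point outside $\overline U$. Some $w'\in P$ equals $1$ at that point, and $w\vee w'>w$.

By Zorn's lemma some chain in $P$ has no upper bound in $P$. A well-ordered cofinal subset of this chain gives the family $(w_\xi)_{\xi<\theta}$. Here $\theta$ is a limit ordinal and $|\theta|\le|P|$.

Put $\mm_0=|P|$ and $\mm_{\xi+1}=2^{\mm_\xi}$, take suprema at limit ordinals, and let $\mm=\sup_{\xi<\theta}\mm_\xi$. Condition 1) holds with $Q=P$. Regard cardinals as initial ordinals, and let $\Lambda$ consist of the functions $\xi\mapsto H\cap\mm_\xi$, where $H\subseteq\mm$. Different sets $H$ give different functions, so $|\Lambda|=2^{\mm}$. The restriction of such a function to $\xi$ is determined by $H\cap\mm_\xi$. Hence there are at most $\sum_{\xi<\theta}\mm_{\xi+1}=\mm$ restrictions, and 3) holds. The theorem is proved.

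\st{Remark 3.} Lemmas 5 and 6 use only the existence of a greatest element in $[0,T]x$. So we have also proved the converse of \cite[Theorem 1.23]{AB}: if $Tx^+=\max\{Sx\mid0\le S\le T\}$ for all positive operators $T$ from vector lattices into $\F$ and all $x$, then $\F$ is a $K_\sigma$-space.

\st{Remark 4.} Separability cannot be omitted from Theorem 4 or Corollary 1. We have $\ell_\infty\in\K(D)$, but $(\ell_\infty,\W)$ is not an interval pair. We also have $\ell_\infty/c_0\in\K(C)$, as one sees by dividing representatives coordinatewise. But this lattice is not a $K_\sigma$-space, so it fails to form an interval pair with some Banach lattice $\E$.

\medskip
How small such an $\E$ can be depends on the axioms of set theory.

\st{Theorem 7.} If ZFC is consistent, then the following statement can be neither proved nor refuted in ZFC: $(\E,\ell_\infty/c_0)$ is an Oettli--Prager pair for every Banach lattice $\E$ of density at most $2^{\aleph_0}$.

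\st{Proof.} By Remark 4 and Lemma 4(a), $\ell_\infty/c_0\in\K(I)$. So under the continuum hypothesis the statement follows from Theorem 3(c).

Now add $\aleph_2$ random reals to a model of the generalized continuum hypothesis. Cardinals are preserved, $2^{\aleph_0}=2^{\aleph_1}=\aleph_2$ holds in the extension, and every function $\N\to\N$ is majorized by one from the ground model \cite{Blass,Jech}. We apply Lemma 6 in the extension with $\mm=\aleph_1$ and $\theta=\omega_1$. For $\Lambda$ take the ground model functions $\omega_1\to\{0,1\}$. There are $\aleph_2=2^{\mm}$ of them, and they have $\aleph_1$ proper restrictions. So 3) holds.

Realize $\ell_\infty/c_0=C(Y)$ on the index set $\N\times\N$, and let $h$ be the class of the array $h(n,k)=1/n$. A function $w\in C(Y)$ vanishes on $U$ exactly when $wh=0$. So $P$ consists of the classes of those arrays $w$ with values in $[0,1]$ for which $\lim_kw(n,k)=0$ for each $n$. For $g:\N\times\N\to\N$ define such an array by
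$$
q_g(n,k)=\inf\big(\{1\}\cup\{1/j\mid k\ge g(n,j)\}\big).
$$
Given $w$, there is a ground model function $g$ such that $w(n,k)\le1/j$ whenever $k\ge g(n,j)$. Then $w\le q_g$. There are $\aleph_1$ ground model functions $g$, so 1) holds.

Every nonempty countable subset of $P$ has an upper bound in $P$, obtained by interpolating between it and the functions $(1-nh)^+$. Together with 1), this allows us to construct by recursion an increasing cofinal family $(w_\xi)_{\xi<\omega_1}$ in $P$. An upper bound of this family in $P$ would be the greatest element of $P$. No such element exists, since in each row of an array $w$ one entry smaller than $1/2$ can be raised to $1$. So 2) holds.

Lemma 6 now gives a Banach lattice of density at most $2^{\aleph_1}=2^{\aleph_0}$ for which the statement fails. The theorem is proved.

\head{Conclusion}

Inequalities \eqref{ineq} describe the solutions of all generalized interval-quantifier equations precisely in those pairs of vector lattices that satisfy the Oettli--Prager theorem. For Banach lattices of which one is separable, these pairs have been found completely: property $G$ of the domain or countable interpolation in the range is necessary and sufficient (Theorem 4). Among Banach lattices, the domains that suit every range are the order continuous ones (Theorem 5). Among Archimedean vector lattices, the ranges that suit every domain are the $K_\sigma$-spaces (Theorem 6). Thus the Oettli--Prager theorem characterizes Dedekind $\sigma$-completeness, just as the Hahn--Banach theorem characterizes Dedekind completeness.

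For an individual pair of nonseparable Banach lattices we have no criterion, and Theorem 7 shows that set theory enters this question. We also do not know whether every interval pair of such lattices is an Oettli--Prager pair.

\end{document}
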